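\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Sharp convergence thresholds, and their absence in higher dimensions, for gradient flows in the training of ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

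\begin{document}
\maketitle

\begin{abstract}
Consider artificial neural networks with one hidden layer of $H$ rectified linear unit (ReLU) neurons and an affine target function. For uniformly distributed scalar input, Jentzen and Riekert proved that the risk of every bounded gradient flow trajectory tends to zero if it starts below a threshold of order $H^{-4}$. In this article we determine how far this guarantee extends to input densities which lie between two positive constants. In dimension one the threshold is never of larger order than $H^{-4}$. Its worst-case order is exactly $H^{-1-3/\gamma}$ for $\gamma$-H\"older densities and exactly $\kappa^{-3H/4}$ for densities whose values differ by at most a factor $\kappa>1$. In every dimension $d\ge2$ the guarantee breaks down. We construct a single density for which, at every width $H\ge10$, open sets of initial values with arbitrarily small risk are trapped near non-global local minima. At a sufficiently large fixed width the threshold vanishes even for arbitrarily small perturbations of the uniform density, and for continuous densities it can decay faster than any prescribed sequence.
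\end{abstract}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) with rectified linear unit (ReLU) activation are trained by gradient descent (GD) methods, and gradient flows (GFs) are the continuous-time models of these methods. Since the risk is not convex, a natural form for a convergence guarantee is a threshold: a number such that the risk tends to its infimum whenever it starts below this number. Jentzen \& Riekert \cite[Theorem 1.2]{JR} proved such a guarantee for bounded GF trajectories, $H$ hidden neurons, an affine target function, and uniformly distributed scalar input. For the identity function on $[0,1]$ their threshold is
\begin{equation}\label{eq:JR}
\frac{1}{12\,(2\lfloor H/2\rfloor+1)^{4}}.
\end{equation}
The general convergence result behind it, \cite[Theorem 1.1]{JR}, allows any input dimension and any absolutely continuous input distribution. Moreover, one neuron represents an affine target exactly, whatever the distribution on the input cube is. One may therefore expect \eqref{eq:JR} to survive, up to a constant, for every distribution comparable to the uniform one. We show that it does not, and we determine what takes its place.

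The closest earlier work is the classification of critical points by Cheridito et al.\ \cite{CJR1}, on which \eqref{eq:JR} rests. It concerns uniformly distributed scalar input and shows that \eqref{eq:JR} is the risk of a critical point. In the same situation the threshold was raised in \cite[Theorem 1.2]{CJR2} to $1/(12(H-1)^4)$ for even $H$, convergent GD sequences, and almost all step sizes and initial values. For piecewise polynomial data, Eberle et al.\ \cite{EJRW} proved that the risk is semialgebraic and that the generalized gradient is a limiting subgradient. With the nonsmooth Sard theorem in \cite{BDLS} this yields a positive, non-explicit threshold in every dimension, in particular for the uniform distribution on a cube; see also \cite[Theorem 1.2]{IJKR}. A threshold for a teacher--student model with Gaussian input can be found in \cite{ZGJ}. Non-global local minima of the true risk have been constructed for Gaussian teacher--student models \cite{SS,ZBGL}, for a Lipschitz target \cite[Theorem 1.1]{IJKR}, and for a polynomial target \cite{HPWL}. The minima in the last two articles keep a fixed distance from the optimal risk. To rule out a threshold one needs the opposite behavior, namely critical values which accumulate at the optimal risk while the data and the width stay fixed.

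We next describe the objects in our results. For $d\in\N$ let $Q=[0,1]^d$ and let $\cP_d$ be the set of measurable $p\colon Q\to\R$ with $0<\inf p\le\sup p<\infty$. These functions are the unnormalized input densities. The target function is always $x\mapsto x_1$. An ANN with $H$ hidden neurons is a vector $\theta=((w_i,b_i,v_i)_{i=1}^H,c)\in\R^{dH+2H+1}$ with $w_i\in\R^d$ and $b_i,v_i,c\in\R$. We write $t_+=\max\{t,0\}$, $\ell_i^\theta(x)=\langle w_i,x\rangle+b_i$, and $I_i^\theta=\{x\in Q\colon\ell_i^\theta(x)>0\}$. The realization and the residual, both defined on $\R^d$, and the risk are
\begin{equation}\label{eq:risk}
\cN^\theta(x)=c+\sum_{i=1}^Hv_i\,(\ell_i^\theta(x))_+,\qquad
r^\theta(x)=\cN^\theta(x)-x_1,\qquad
\cL_p(\theta)=\int_Q(r^\theta)^2p\dd x.
\end{equation}
The generalized gradient $\cG_p(\theta)$ is that of \cite[Proposition 2.2]{JR}. Its components with respect to $w_i$, $b_i$, $v_i$, and $c$ are
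\begin{equation}\label{eq:grad}
2v_i\int_{I_i^\theta}x\,r^\theta p\dd x,\qquad
2v_i\int_{I_i^\theta}r^\theta p\dd x,\qquad
2\int_{I_i^\theta}\ell_i^\theta\,r^\theta p\dd x,\qquad
2\int_Qr^\theta p\dd x.
\end{equation}
A \emph{critical point} of $\cL_p$ is a zero of $\cG_p$. A \emph{GF trajectory} is a continuous curve $(\Theta_t)_{t\ge0}$ with $\Theta_t=\Theta_0-\int_0^t\cG_p(\Theta_s)\dd s$ for all $t\ge0$. For every $p\in\cP_d$ and every initial value such a curve exists \cite[Theorem 1.1]{EJRW}. The optimal threshold at width $H$ is
\begin{equation}\label{eq:tau}
\tau_H(p)=\sup\Bigl\{\tau\ge0\colon
\begin{array}{l}
\text{every bounded GF trajectory with }\cL_p(\Theta_0)<\tau\\
\text{satisfies }\lim_{t\to\infty}\cL_p(\Theta_t)=0
\end{array}\Bigr\}.
\end{equation}
Multiplying $p$ by a constant multiplies $\tau_H(p)$ by the same constant. For $d=1$ and $p=1$ the number $\tau_H(p)$ equals \eqref{eq:JR}.

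Our first theorem treats scalar input. Each of its first two items pairs a convergence guarantee with one density for which the guarantee is sharp at all widths. By item (iv) and Jensen's inequality, the uniform density has the asymptotically largest threshold among the probability densities in $\cP_1$.

\begin{theorem}\label{thm:one}
Let $d=1$, $\gamma\in(0,1]$, $\kappa\in(1,\infty)$, $\eps\in(0,1)$. Then the following statements hold.
\begin{enumerate}
\item Every $\gamma$-H\"older continuous $p\in\cP_1$ satisfies $\inf_{H\in\N}H^{1+3/\gamma}\tau_H(p)>0$. There exists such a $p$ with $\sup|p-1|\le\eps$ and $\sup_{H\in\N}H^{1+3/\gamma}\tau_H(p)<\infty$.
\item Every $p\in\cP_1$ with $\sup p\le\kappa\inf p$ satisfies $\inf_{H\in\N}\kappa^{3H/4}\tau_H(p)>0$. There exists $p\in\cP_1$ with values in $\{1,\kappa\}$ and $\sup_{H\in\N}\kappa^{3H/4}\tau_H(p)<\infty$.
\item Every continuous $p\in\cP_1$ satisfies $\lim_{H\to\infty}\tau_H(p)^{1/H}=1$.
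\item Every $p\in\cP_1$ satisfies
\begin{equation}\label{eq:PD}
\limsup_{H\to\infty}H^4\tau_H(p)\le\frac1{12}\Bigl(\int_0^1p^{1/3}\dd x\Bigr)^3.
\end{equation}
If in addition $p\in C^1([0,1])$, then $H^4\tau_H(p)$ converges to the right-hand side.
\end{enumerate}
\end{theorem}

Items (i)--(iii) follow from Propositions~\ref{prop:lower}, \ref{prop:holder}, and \ref{prop:exp}, and item (iv) is Proposition~\ref{prop:best}.

In dimension one the threshold is thus always positive, and its decay is subexponential for continuous densities. Our second theorem shows that both facts fail in every higher dimension. Its first item also shows that discarding a null set of initial values does not restore a threshold.

\begin{theorem}\label{thm:multi}
Let $d\ge2$. Then the following statements hold, in each case with a density which is infinitely differentiable on $(0,1)^d$.
\begin{enumerate}
\item There exists $p\in\cP_d$ such that for all $H\ge10$, $\delta>0$ there is a nonempty open set $U\subseteq\R^{dH+2H+1}$ with the following property: every GF trajectory with $\Theta_0\in U$ is bounded and satisfies
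\[
0<\lim_{t\to\infty}\cL_p(\Theta_t)\le\cL_p(\Theta_0)<\delta.
\]
In particular, $\tau_H(p)=0$ for all $H\ge10$.
\item For every $\eps\in(0,1)$ there exist $H_0\in\N$ and $p\in\cP_d$ such that $\sup|p-1|\le\eps$ and $\tau_H(p)=0$ for all $H\ge H_0$.
\item For every sequence $(\delta_H)_{H\in\N}$ of positive numbers there exists a continuous $p\in\cP_d$ such that $\tau_H(p)\le\delta_H$ for all $H\ge10$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:multi} is proved in Subsection~\ref{sub:final}. We do not claim that ten is the least possible width. The examples in Theorem~\ref{thm:one} and in items (ii) and (iii) of Theorem~\ref{thm:multi} rest on critical points which need not be local minima.

The two theorems differ for the following reason. In dimension one the residual of a critical point with positive risk is a zigzag. Its amplitude changes by a bounded factor from one kink to the next, so it cannot vanish on an interval. A density which oscillates in phase with the zigzag makes these changes accumulate. In dimension two a second, tilted zigzag allows the residual to vanish identically outside a slab. Such a critical point does not feel the density outside the slab. Hence one density can support infinitely many copies of it in ever thinner slabs.

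Section~\ref{sec:crit} identifies $\tau_H(p)$ with the infimum of the positive critical values, and Section~\ref{sec:one} contains the proof of Theorem~\ref{thm:one}. In Section~\ref{sec:loc} we construct critical points whose residuals are confined to a slab. In Section~\ref{sec:fail} we turn them into local minima and deduce Theorem~\ref{thm:multi}.

\section{Critical points and convergence thresholds for gradient flows (GFs)}\label{sec:crit}

This section reduces the problem to the study of critical points. The reduction, Lemma~\ref{lem:tau}, uses the results of \cite{JR} recalled in Proposition~\ref{prop:JR}. Lemma~\ref{lem:orth} expresses criticality through conditions which are linear in the density.

\subsection{Mathematical framework}

\begin{setting}\label{set:main}
Let $d\in\N$ and use the notation in \eqref{eq:risk}--\eqref{eq:tau}, where $H=0$ is permitted. For every parameter vector $\theta$ let $W_i(\theta)=\|w_i\|^2+b_i^2-v_i^2$, and let $T^\theta\subseteq L^\infty(Q)$ be the linear span of the constant $1$ and of all functions $\one_{I_i^\theta}\,\phi$ with $v_i\neq0$ and $\phi\colon\R^d\to\R$ affine.
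\end{setting}

\begin{prop}[{\cite[Lemma 3.1, Theorem 3.2, and Proposition 4.4]{JR}}]\label{prop:JR}
Assume Setting~\ref{set:main}, let $p\in\cP_d$, and let $\Theta$ be a GF trajectory. Then $t\mapsto\cL_p(\Theta_t)$ is non-increasing and each $t\mapsto W_i(\Theta_t)$ is constant. If $\Theta$ is bounded, then $\lim_{t\to\infty}\cL_p(\Theta_t)$ is the risk of a critical point.
\end{prop}

\subsection{Thresholds, critical values, and orthogonality relations}

\begin{lemma}\label{lem:tau}
Assume Setting~\ref{set:main} and let $p\in\cP_d$. Then
\[
\tau_H(p)=\inf\{\cL_p(\theta)\colon\theta\in\R^{dH+2H+1},\ \cG_p(\theta)=0,\ \cL_p(\theta)>0\},
\]
and this number is finite and non-increasing in $H$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:JR} gives the inequality $\ge$, and constant trajectories give the inequality $\le$. Appending the neuron $(w_i,b_i,v_i)=(0,-1,0)$ preserves criticality and the risk. For $H=0$ the best constant approximation is a critical point with positive risk.
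\end{proof}

\begin{lemma}\label{lem:orth}
Assume Setting~\ref{set:main}, let $p\in\cP_d$, and let $\theta$ be a parameter vector.
\begin{enumerate}
\item If $\theta$ is critical, then $\int_Qr^\theta\psi p\dd x=0$ for all $\psi\in T^\theta$, and $\cL_p(\theta)=-\int_Qx_1r^\theta p\dd x$.
\item Assume that all $v_i$ are nonzero. Let $\beta\in\R$ be such that $\rho=\cN^\theta-\beta x_1$ does not vanish identically on $Q$ and satisfies $\int_Q\rho\psi p\dd x=0$ for all $\psi\in T^\theta$. Then $\beta\ne0$, and dividing $v_1,\dots,v_H,c$ by $\beta$ produces a critical point with residual $\rho/\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from \eqref{eq:grad} and $\cN^\theta\in T^\theta$. In item (ii), $\beta=0$ would give $\rho\in T^\theta$ and hence $\int_Q\rho^2p\dd x=0$. After the division every component in \eqref{eq:grad} is a multiple of $\int_Q\rho\psi p\dd x$ for some $\psi\in T^\theta$.
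\end{proof}

\section{Sharp bounds for the threshold for one-dimensional input}\label{sec:one}

Proposition~\ref{prop:part} describes the positive critical values in terms of partitions of $[0,1]$. It extends the interval-by-interval analysis of \cite{CJR1} to non-uniform densities. The lower bounds in Proposition~\ref{prop:lower} come from comparing neighboring intervals. The matching examples in Propositions~\ref{prop:holder} and \ref{prop:exp} each use one infinite sequence of points accumulating at $0$, in analogy with Halpern's billiard trajectories with accumulating reflections \cite{Hal}. Lemma~\ref{lem:barrier} converts this sequence into critical points for all widths. Its proof is a comparison argument of the kind used for monotone twist maps (cf.\ \cite{Ban}).

\subsection{Critical points and balanced partitions}

\begin{setting}\label{set:one}
Assume Setting~\ref{set:main} with $d=1$ and let $p\in\cP_1$. For $0\le s<t\le1$ let
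\begin{gather*}
\mu(s,t)=\int_s^tp\dd x,\qquad
m(s,t)=\frac1{\mu(s,t)}\int_s^txp\dd x,\qquad
V(s,t)=\int_s^t(x-m(s,t))^2p\dd x,\\
a^-(s,t)=\frac{m(s,t)-s}{V(s,t)},\qquad a^+(s,t)=\frac{t-m(s,t)}{V(s,t)}.
\end{gather*}
For a partition $q=(0=q_0<\dots<q_k=1)$ write $J_j=[q_{j-1},q_j]$, $h_j=q_j-q_{j-1}$, $m_j=m(q_{j-1},q_j)$, $V_j=V(q_{j-1},q_j)$, and $S(q)=\sum_{j=1}^kV_j^{-1}$. Call $q$ \emph{balanced} if
\[
a^+(q_{j-1},q_j)=a^-(q_j,q_{j+1})\qquad\text{for all }1\le j<k.
\]
\end{setting}

Within this section $C$ denotes positive constants which may change from line to line and which depend neither on the partition nor on $H$. Since $V(s,t)=\min_{a\in\R}\int_s^t(x-a)^2p\dd x$, we have
\begin{equation}\label{eq:V}
\tfrac1{12}(\inf p)\,h_j^3\le V_j\le\tfrac1{12}(\sup p)\,h_j^3.
\end{equation}

\begin{prop}\label{prop:part}
Assume Setting~\ref{set:one}. Then $\tau_H(p)$ is the infimum of $1/S(q)$ over all balanced partitions $q$ with an odd number $k\le H+1$ of intervals.
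\end{prop}

\begin{proof}
Let $\theta$ be a critical point with $L=\cL_p(\theta)>0$. Put $r=r^\theta$ and $\Psi(t)=\int_0^txrp\dd x$. Lemma~\ref{lem:orth} gives $\Psi(1)=-L\ne0$, so $x\notin T^\theta$. Hence for every $i$ with $v_i\ne0$ the set $I_i^\theta$ is empty or has the form $[0,t)$ or $(t,1]$ with $t\in(0,1)$. These points $t$ define a partition $q$ with $k\le H+1$ intervals. By Lemma~\ref{lem:orth},
\[
\int_0^{q_j}rp\dd x=0\qquad\text{and}\qquad\Psi(q_j)\in\{0,-L\}\qquad(0\le j\le k).
\]
On $J_j$ the function $r$ is affine with $\int_{J_j}rp\dd x=0$. Thus $r=s_j(x-m_j)$ on $J_j$, where $s_jV_j=\Psi(q_j)-\Psi(q_{j-1})$. Continuity of $r$ means that
\begin{equation}\label{eq:cont}
s_j(q_j-m_j)=-s_{j+1}(m_{j+1}-q_j)\qquad(1\le j<k).
\end{equation}
If one $s_j$ vanished, then all would vanish, contrary to $L>0$. Therefore $\Psi(q_j)$ alternates between $0$ and $-L$. It follows that $k$ is odd and $s_j=(-1)^jL/V_j$. Now \eqref{eq:cont} says that $q$ is balanced, and $L=\sum_js_j^2V_j=L^2S(q)$. Hence $L=1/S(q)$.

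Conversely, let $q$ be balanced with $k$ odd. The function $\rho$ given by $\rho=(-1)^j(x-m_j)/V_j$ on $J_j$ is continuous, and
\[
\int_{J_j}\rho p\dd x=0,\qquad\int_{J_j}x\rho p\dd x=(-1)^j.
\]
For $1\le j<k$ let $\ell_j=x-q_j$ if $j$ is odd, let $\ell_j=q_j-x$ if $j$ is even, and let $v_j\ne0$ be the jump of $\rho'$ at $q_j$. Then $\rho-\sum_jv_j(\ell_j)_+=c-\beta x$ on $[0,1]$ for some $c,\beta\in\R$. Each of these neurons is active on an even number of consecutive intervals, so item (ii) of Lemma~\ref{lem:orth} applies. It yields a critical point with $k-1$ neurons, positive risk, and associated partition $q$. Its risk is $1/S(q)$ by the first part of the proof. The claim now follows from Lemma~\ref{lem:tau}.
\end{proof}

\subsection{Lower bounds for the threshold}

\begin{lemma}\label{lem:amp}
Assume Setting~\ref{set:one} and let $q$ be balanced. Let $A_0=a^-(q_0,q_1)$ and, for $1\le j\le k$, let $A_j=a^+(q_{j-1},q_j)$ and $\omega_j=\log(\sup_{J_j}p/\inf_{J_j}p)$. Then for all $1\le i,j\le k$,
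\begin{gather}
|\log(A_j/A_{j-1})|\le\omega_j/2,\qquad h_j^2A_{j-1},\ h_j^2A_j\in[C^{-1},C],\label{eq:amp}\\
h_j\le Ch_i\exp\Bigl(\tfrac14\textstyle\sum_{\min\{i,j\}<l\le\max\{i,j\}}\omega_l\Bigr).\label{eq:ratio}
\end{gather}
\end{lemma}

\begin{proof}
Since $q$ is balanced, $A_{j-1}=(m_j-q_{j-1})/V_j$ and $A_j=(q_j-m_j)/V_j$. The identity
\[
\int_{q_{j-1}}^{m_j}(m_j-x)p\dd x=\int_{m_j}^{q_j}(x-m_j)p\dd x
\]
therefore gives $(A_j/A_{j-1})^2\in[e^{-\omega_j},e^{\omega_j}]$. Together with $A_{j-1}+A_j=h_j/V_j$, \eqref{eq:V}, and $\omega_j\le\log(\sup p/\inf p)$, this proves \eqref{eq:amp}. Finally, \eqref{eq:ratio} follows from \eqref{eq:amp} because $h_j/h_i\le C(A_i/A_j)^{1/2}$.
\end{proof}

\begin{prop}\label{prop:lower}
Assume Setting~\ref{set:one} and let $\gamma\in(0,1]$, $\kappa>1$.
\begin{enumerate}
\item If $p$ is $\gamma$-H\"older continuous, then $\tau_H(p)\ge C^{-1}H^{-1-3/\gamma}$ for all $H\in\N$.
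\item If $\sup p\le\kappa\inf p$, or if $p$ is continuous, then $\tau_H(p)\ge C^{-1}\kappa^{-3H/4}$ for all $H\in\N$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $q$ be a balanced partition with $k$ intervals. By Proposition~\ref{prop:part} it suffices to bound $S(q)$ from above.

In item (i) we have $\omega_j\le Ch_j^\gamma$. The mean value theorem and \eqref{eq:amp} give
\[
|A_j^{\gamma/2}-A_{j-1}^{\gamma/2}|\le\tfrac\gamma4\,\omega_j\max\{A_j^{\gamma/2},A_{j-1}^{\gamma/2}\}\le C.
\]
Some index $i$ satisfies $h_i\ge1/k$, and then $A_i^{\gamma/2}\le Ck^\gamma\le Ck$. Hence $h_j^{-\gamma}\le CA_j^{\gamma/2}\le Ck$ for all $j$. By \eqref{eq:V}, $S(q)\le C\sum_jh_j^{-3}\le Ck^{1+3/\gamma}$.

In item (ii) the number of indices with $\omega_j>\log\kappa$ is bounded independently of $q$. Indeed, there are none in the first case. In the second case uniform continuity bounds the corresponding lengths $h_j$ from below. Thus \eqref{eq:ratio} gives $h_j\le C\kappa^{|i-j|/4}h_i$. Summing over $j$ yields $1\le C(\kappa^{i/4}+\kappa^{(k-i)/4})h_i$ for every $i$. Consequently,
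\[
S(q)\le C\sum_{i=1}^k\bigl(\kappa^{3i/4}+\kappa^{3(k-i)/4}\bigr)\le C\kappa^{3k/4}.\qedhere
\]
\end{proof}

\subsection{Existence of balanced partitions below a barrier}

\begin{lemma}\label{lem:barrier}
Assume Setting~\ref{set:one} and let $k\in\N$. Then there exists a balanced partition $q$ with $k$ intervals. If $0<z_0<\dots<z_k=1$ satisfy
\begin{equation}\label{eq:barrier}
a^+(z_{j-1},z_j)\le a^-(z_j,z_{j+1})\qquad(1\le j<k),
\end{equation}
then $q$ can be chosen such that $q_j\le z_j$ for all $j$.
\end{lemma}

\begin{proof}
The functions $\mu,m,V$ are locally Lipschitz on $\{s<t\}$. For a fixed value of the other variable we have almost everywhere
\[
\partial_tm=\frac{p(t)(t-m)}\mu,\quad\partial_sm=\frac{p(s)(m-s)}\mu,\quad
\partial_tV=p(t)(t-m)^2,\quad\partial_sV=-p(s)(m-s)^2.
\]
Let $B=\mu(m-s)(t-m)-V$. Then $B=\int_s^t(x-s)(t-x)p\dd x\ge0$, which is the inequality of Bhatia \& Davis \cite{BD}. It follows that
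\begin{equation}\label{eq:mono}
\partial_ta^-=-\frac{p(t)(t-m)B}{\mu V^2}\le0,\qquad
\partial_sa^+=\frac{p(s)(m-s)B}{\mu V^2}\ge0.
\end{equation}
Moreover, for $1\le j<k$ the function $S$ is locally Lipschitz in $q_j$ with almost everywhere derivative $p(q_j)D_j(q)$, where
\[
D_j(q)=a^-(q_j,q_{j+1})^2-a^+(q_{j-1},q_j)^2.
\]
The function $D_j$ is continuous and $p$ is positive. Hence a small decrease of $q_j$ strictly lowers $S$ if $D_j(q)>0$, and a small increase does so if $D_j(q)<0$.

By \eqref{eq:V}, the sublevel sets of $S$ in the set of partitions with $k$ intervals are compact. So $S$ has a minimizer. At this minimizer all $D_j$ vanish, which proves the first claim.

For the second claim let $q$ minimize $S$ under the constraints $q_j\le z_j$. These are satisfied by $(0,z_1,\dots,z_k)$, so $q$ exists. Let $1\le j<k$. A small decrease of $q_j$ is always admissible, so $D_j(q)\le0$. If $q_j<z_j$, then a small increase is admissible too, so $D_j(q)=0$. If $q_j=z_j$, then \eqref{eq:mono} and \eqref{eq:barrier} give
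\[
a^-(q_j,q_{j+1})\ge a^-(z_j,z_{j+1})\ge a^+(z_{j-1},z_j)\ge a^+(q_{j-1},q_j),
\]
and again $D_j(q)=0$. Thus $q$ is balanced.
\end{proof}

\subsection{Densities with the smallest possible thresholds}

In both examples below we construct a sequence $1=\xi_0>\xi_1>\dots>0$ with
\begin{equation}\label{eq:seq}
a^+(\xi_{j+1},\xi_j)\le a^-(\xi_j,\xi_{j-1})\qquad(j\in\N).
\end{equation}
Given $H\in\N$, put $l=\lfloor H/2\rfloor$ and $k=2l+1$. Lemma~\ref{lem:barrier} with $z_j=\xi_{k-j}$ and Proposition~\ref{prop:part} then provide a partition $q$ with $k$ intervals such that
\begin{equation}\label{eq:squeeze}
q_j\le\xi_{k-j}\quad(0\le j\le k)\qquad\text{and}\qquad\tau_H(p)\le1/S(q).
\end{equation}

\begin{prop}\label{prop:holder}
Let $\gamma\in(0,1]$, $\eps\in(0,1)$. Then there exists a $\gamma$-H\"older continuous $p\in\cP_1$ such that $\sup|p-1|\le\eps$ and $\tau_H(p)\le CH^{-1-3/\gamma}$ for all $H\in\N$.
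\end{prop}

\begin{proof}
For $\gamma=1$ take $p=1$, for which equidistant partitions are balanced with $S(q)=12k^4$. Now let $\gamma<1$, let $\sigma=1/\gamma-1$, and fix an integer $n\ge4\pi/(\gamma\eps)$. Put
\[
\xi_j=\Bigl(\frac n{n+j}\Bigr)^{\sigma},\qquad
\lambda_j=\xi_{j-1}-\xi_j=\sigma n^\sigma\int_{n+j-1}^{n+j}t^{-1/\gamma}\dd t,\qquad
e_j=\frac2{\gamma(n+j-1)}.
\]
Define $p(0)=1$ and
\[
p(x)=1-2\pi e_j\sin\bigl(2\pi(x-\xi_j)/\lambda_j\bigr)\qquad\text{for }x\in[\xi_j,\xi_{j-1}].
\]
Then $|p-1|\le2\pi e_1\le\eps$. Since $\lambda_j\ge\sigma n^\sigma(n+j)^{-1/\gamma}$, we have $e_j\le C\lambda_j^\gamma$. So the restrictions of $p$ to the intervals $[\xi_j,\xi_{j-1}]$ are $\gamma$-H\"older with a common constant. As $p=1$ at $0$ and at every $\xi_j$, the function $p$ is $\gamma$-H\"older on $[0,1]$.

Direct integration gives $m(\xi_j,\xi_{j-1})=\xi_j+(\frac12+e_j)\lambda_j$ and $V(\xi_j,\xi_{j-1})=(\frac1{12}-e_j^2)\lambda_j^3$. The integral formula for $\lambda_j$ shows that
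\[
(\lambda_j/\lambda_{j+1})^2\le\bigl(1+\tfrac1{n+j-1}\bigr)^{2/\gamma}\le\exp(e_j)\le1+2e_j.
\]
Since $0<e_{j+1}<e_j\le1/(2\pi)$, we obtain
\[
\frac{a^-(\xi_j,\xi_{j-1})}{a^+(\xi_{j+1},\xi_j)}
=\frac{1+2e_j}{1-2e_{j+1}}\cdot\frac{1-12e_{j+1}^2}{1-12e_j^2}\cdot\frac{\lambda_{j+1}^2}{\lambda_j^2}\ge1.
\]
This is \eqref{eq:seq}. The first $l+1$ intervals of the partition in \eqref{eq:squeeze} have total length at most $\xi_l\le n^\sigma(l+1)^{-\sigma}$. By \eqref{eq:V} and Jensen's inequality,
\[
S(q)\ge6\sum_{j=1}^{l+1}h_j^{-3}\ge6(l+1)^4\xi_l^{-3}\ge6n^{-3\sigma}(l+1)^{4+3\sigma}.
\]
The claim follows from $4+3\sigma=1+3/\gamma$ and $l+1\ge H/2$.
\end{proof}

\begin{prop}\label{prop:exp}
Let $\kappa>1$. Then there exists $p\in\cP_1$ with values in $\{1,\kappa\}$ such that $\tau_H(p)\le\frac\kappa{12}\,\kappa^{-3(H-1)/4}$ for all $H\in\N$.
\end{prop}

\begin{proof}
Let $\xi_j=\kappa^{-j/4}$ and $\zeta_j=(\xi_j+\sqrt\kappa\,\xi_{j-1})/(1+\sqrt\kappa)$. Put $p=\kappa$ on $\bigcup_{j\in\N}(\zeta_j,\xi_{j-1})$ and $p=1$ elsewhere. Since $(\zeta_j-\xi_j)^2=\kappa(\xi_{j-1}-\zeta_j)^2$, we have $m(\xi_j,\xi_{j-1})=\zeta_j$ and
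\[
a^-(\xi_j,\xi_{j-1})=\sqrt\kappa\,a^+(\xi_j,\xi_{j-1}).
\]
The dilation by $\kappa^{-1/4}$ preserves the values of $p$ and multiplies $a^+$ by $\sqrt\kappa$. Hence \eqref{eq:seq} holds with equality. By \eqref{eq:squeeze} and \eqref{eq:V}, $\tau_H(p)\le V_1\le\frac\kappa{12}\xi_{k-1}^3$. This proves the claim because $k\ge H$.
\end{proof}

\subsection{The largest possible threshold}

The constant in \eqref{eq:PD} is the constant of Panter \& Dite \cite{PD} from scalar quantization, and the use of H\"older's inequality below is familiar from that subject.

\begin{prop}\label{prop:best}
Assume Setting~\ref{set:one} and let $I=\int_0^1p^{1/3}\dd x$. Then $\limsup_{H\to\infty}H^4\tau_H(p)\le I^3/12$. If $p\in C^1([0,1])$, then $\lim_{H\to\infty}H^4\tau_H(p)=I^3/12$.
\end{prop}

\begin{proof}
Let $\delta>0$ and choose a continuous $\tilde p\ge0$ with $\int_0^1|p-\tilde p|\dd x\le\delta^3$. Choose $\eta>0$ such that $\tilde p^{1/3}$ varies by at most $\delta$ on intervals of length at most $\eta$. For any partition with $k>1/\eta$ intervals the set $B=\{j\colon h_j\le\eta\}$ has at least $k-1/\eta$ elements. Replacing $m_j$ by the midpoint of $J_j$ gives
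\[
V_j\le\tfrac1{12}h_j^3\max_{J_j}\tilde p+h_j^2\int_{J_j}|p-\tilde p|\dd x.
\]
Subadditivity of the cube root and H\"older's inequality yield
\[
\sum_{j\in B}V_j^{1/3}\le12^{-1/3}\Bigl(\int_0^1\tilde p^{1/3}\dd x+\delta\Bigr)+\delta\le12^{-1/3}I+3\delta.
\]
Another application of H\"older's inequality gives
\[
(k-1/\eta)^4\le\Bigl(\sum_{j\in B}V_j^{-1}\Bigr)\Bigl(\sum_{j\in B}V_j^{1/3}\Bigr)^3\le S(q)\,(12^{-1/3}I+3\delta)^3.
\]
Apply this to a balanced partition with $k=2\lfloor H/2\rfloor+1$, which exists by Lemma~\ref{lem:barrier}. Letting $H\to\infty$ and then $\delta\to0$ proves the first claim.

Now let $p\in C^1([0,1])$ and let $q$ be balanced. Then $\sum_j\omega_j\le C$, so \eqref{eq:ratio} gives $h_j\le C/k$ for all $j$. The following error terms refer to $k\to\infty$ and are uniform in $j$ and $q$. Taylor expansion at the midpoint $c_j$ of $J_j$ gives $m_j-c_j=h_j^2p'(c_j)/(12p(c_j))+o(h_j^2)$. Hence
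\[
\log\frac{A_j}{A_{j-1}}=\log\frac{h_j-2(m_j-c_j)}{h_j+2(m_j-c_j)}
=-\frac13\log\frac{p(q_j)}{p(q_{j-1})}+o(h_j).
\]
Summation yields $A_jp(q_j)^{1/3}=(1+o(1))A_0p(0)^{1/3}$. We also have
\[
V_j=(1+o(1))\frac{p(q_j)h_j^3}{12},\qquad A_j=(1+o(1))\frac6{p(q_j)h_j^2}.
\]
So the numbers $p(q_j)^{1/3}h_j$ agree with each other up to a factor $1+o(1)$. Their sum is $I+o(1)$, and thus each of them equals $(1+o(1))I/k$. We conclude that $S(q)=(1+o(1))12k^4/I^3$. For bounded $k$ the values $S(q)$ are bounded by the proof of Proposition~\ref{prop:lower}. Proposition~\ref{prop:part} now gives the second claim.
\end{proof}

\section{Localized critical points for two-dimensional input}\label{sec:loc}

In this section we prescribe the residual and solve the linear conditions of Lemma~\ref{lem:orth} for the density. Lemma~\ref{lem:zig} describes the ANNs which we use. Proposition~\ref{prop:ten} finds a positive solution for ten neurons by a duality argument in the manner of Stiemke's theorem of the alternative. Proposition~\ref{prop:near} constructs a solution close to $1$ for a larger width.

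\subsection{ANNs whose residual is a sum of two zigzag functions}

\begin{definition}\label{def:loc}
A parameter vector $\theta$ with $H\ge1$ is \emph{localized} if
\begin{enumerate}
\item all $v_i$ and all $w_i$ are nonzero,
\item the hyperplanes $Z_i=\{\ell_i^\theta=0\}$ are pairwise distinct, meet $(0,1)^d$, and do not meet the two faces $\{0,1\}\times[0,1]^{d-1}$, and
\item $r^\theta$ vanishes on $(\R\setminus(0,1))\times[0,1]^{d-1}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:indep}
Assume Setting~\ref{set:main} and let $\theta$ satisfy items (i) and (ii) of Definition~\ref{def:loc}. If $\phi_0,\dots,\phi_H$ are affine and $\phi_0+\sum_{i=1}^H\one_{I_i^\theta}\phi_i=0$ almost everywhere on $Q$, then all $\phi_i$ vanish. In particular, $x_1\notin T^\theta$, and $\cL_p(\theta)>0$ for all $p\in\cP_d$.
\end{lemma}

\begin{proof}
For $i\ge1$ take a ball in $Q$ which is centered on $Z_i$ and meets no other $Z_j$. On its two halves the sum is given by affine functions which differ by $\phi_i$. Both vanish, so $\phi_i=0$. Then $\phi_0=0$ as well. The last claim follows from $\cN^\theta\in T^\theta$.
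\end{proof}

For the rest of this section let $d=2$. We use the coordinates $y=10x_1-5$ and $z=y+6x_2-3$, in which $Q$ becomes the parallelogram
\[
\Pi=\{(y,z)\colon|y|\le5,\ |z-y|\le3\}.
\]
It contains the rectangles $[-1,1]\times[-2,2]$ and $[-2,2]\times[-1,1]$. By a \emph{zigzag} with knots $-1=t_0<\dots<t_K=1$ we mean a continuous function on $\R$ which vanishes outside $[-1,1]$, is affine between consecutive knots, and changes its slope at every knot.

\begin{lemma}\label{lem:zig}
Let $g$ and $u$ be zigzags with knots $y_0,\dots,y_K$ and $z_0,\dots,z_M$, let $\rho=g(y)+u(z)$, and let $s_0,\dots,s_K\in\{-1,1\}$. Let $T\subseteq L^\infty(\Pi)$ be spanned by the functions
\begin{equation}\label{eq:T}
1,\qquad\one_{\{s_i(y-y_i)>0\}}\,\phi,\qquad\one_{\{z>z_j\}}\,\phi,
\end{equation}
where $0\le i\le K$, $0\le j\le M$, and $\phi$ is affine. Assume that $p\in\cP_2$ satisfies $\int_\Pi\rho\psi p=0$ for all $\psi\in T$. Then $\cL_p$ has a localized critical point with $K+M+2$ neurons.
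\end{lemma}

\begin{proof}
Take neurons with the affine functions $s_i(y-y_i)$ and $z-z_j$. Let their outer weights be the jumps of $g'$ and $u'$ at the corresponding knots. If all $s_i$ equal $1$, the neurons sum to $\rho$. In general, the identity $(y_i-y)_+=(y-y_i)_+-(y-y_i)$ shows that their sum differs from $\rho$ by an affine function of $x_1$. For suitable $c$ and $\beta$ we thus have $\cN^\theta=\rho+\beta x_1$ on $\R^2$, and $T^\theta=T$. Lemma~\ref{lem:orth} yields a critical point with residual $\rho/\beta$. On $(\R\setminus(0,1))\times[0,1]$ we have $|y|\ge5$ and $|z|\ge2$. Hence this critical point is localized.
\end{proof}

\subsection{A localized critical point with ten neurons}

\begin{prop}\label{prop:ten}
There exists $p\in\cP_2$ such that $\cL_p$ has a localized critical point with ten neurons.
\end{prop}

\begin{proof}
Let $u$ be the zigzag with the values $0,1,-1,1,0$ at the knots $-1,-\frac12,0,\frac12,1$, and let $g=2u$. Take $s_0=-1$ and $s_1=\dots=s_4=1$, and let $\rho$ and $T$ be as in Lemma~\ref{lem:zig}. The sum of the neurons in the proof of that lemma is $\rho-4(y+1)$, and it belongs to $T$. Since $y\notin T$ by Lemma~\ref{lem:indep}, we have $\rho\notin T$. We claim that
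\begin{equation}\label{eq:rigid}
\psi\in T\ \text{ and }\ \rho\psi\ge0\text{ almost everywhere on }\Pi\qquad\Longrightarrow\qquad\psi=0.
\end{equation}

The knots divide $\R$ into open intervals $R_0,\dots,R_5$, numbered from left to right. Let $g_i$ and $u_j$ be the affine functions which represent $g(y)$ for $y\in R_i$ and $u(z)$ for $z\in R_j$. In particular,
\[
g_2=-2-8y,\qquad g_3=-2+8y,\qquad u_2=-1-4z,\qquad u_3=-1+4z.
\]
Let $\psi$ be as in \eqref{eq:rigid}. By \eqref{eq:T} there are affine functions $A_i,B_j$ on $\R^2$ such that $\psi=A_i+B_j$ on the cell $(R_i\times R_j)\cap\operatorname{int}\Pi$. Suppose that $\rho$ takes both signs on this cell. Then the affine function $A_i+B_j$ vanishes on the segment of the cell where $\rho=0$. Hence
\begin{equation}\label{eq:prop}
A_i+B_j=\lambda_{ij}(g_i+u_j)\quad\text{on }\R^2
\end{equation}
for some $\lambda_{ij}\in\R$. This applies whenever $i\in\{2,3\}$, because $g(R_i)=(-2,2)$ and $|u|\le1$. It also applies whenever $j\in\{2,3\}$, because $u(R_j)=(-1,1)$ and every $R_i$ contains a point $y$ with $|y|<2$ and $|g(y)|<1$.

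For $i\in\{2,3\}$ and $1\le j\le5$, \eqref{eq:prop} gives
\begin{equation}\label{eq:jump}
B_j-B_{j-1}=\lambda_{ij}(g_i+u_j)-\lambda_{i,j-1}(g_i+u_{j-1}).
\end{equation}
At the common endpoint of $R_{j-1}$ and $R_j$, the functions $u_{j-1}$ and $u_j$ take the same value $t\in[-1,1]$. Inserting this endpoint for $z$ in \eqref{eq:jump}, we obtain for all $y\in\R$ that
\[
(\lambda_{2j}-\lambda_{2,j-1})(t-2-8y)=(\lambda_{3j}-\lambda_{3,j-1})(t-2+8y).
\]
As $t\ne2$, both differences of coefficients vanish. So $\lambda_{2j}$ and $\lambda_{3j}$ do not depend on $j$. By \eqref{eq:jump} they have a common value $\lambda$, and $B_j-B_{j-1}=\lambda(u_j-u_{j-1})$.

It follows that for every $i$ the affine function $A_i+B_j-\lambda(g_i+u_j)$ does not depend on $j$. By \eqref{eq:prop} with $j=2,3$, it is a multiple of both $g_i-1-4z$ and $g_i-1+4z$. These two functions are linearly independent, since $g_i$ is not the constant $1$. Thus $\psi=\lambda\rho$. Since $\rho\notin T$, we get $\lambda=0$, which proves \eqref{eq:rigid}.

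The functionals $\psi\mapsto\int_\Pi\rho\psi p$, $p\in\cP_2$, form a convex subset of the finite-dimensional space $T^*$. Suppose that this subset does not contain $0$. By separation there is $\psi\in T\setminus\{0\}$ with $\int_\Pi\rho\psi p\ge0$ for all $p\in\cP_2$. Taking $p=\delta+\one_{\{\rho\psi<0\}}$ and letting $\delta\downarrow0$ shows that $\rho\psi\ge0$ almost everywhere. This contradicts \eqref{eq:rigid}. Hence some $p\in\cP_2$ satisfies the assumption of Lemma~\ref{lem:zig}.
\end{proof}

\subsection{Localized critical points for almost uniform densities}

\begin{prop}\label{prop:near}
Let $\eps\in(0,1)$. Then there exists $p\in\cP_2$ with $\sup|p-1|<\eps$ such that $\cL_p$ has a localized critical point of some width.
\end{prop}

\begin{proof}
Let $\kappa=1+\eps/2$ and let $\eta\in(0,\frac14]$, to be chosen at the end. In this proof $C$ denotes absolute constants.

\emph{Step 1: a one-dimensional residual with small ends.}
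We construct points $-1=y_0<\dots<y_K=1$ with $K$ odd, a step function $p_0\colon\R\to\{1,\kappa\}$ with $p_0=1$ outside $[-1,1]$, and a function $\tilde g$. The function $\tilde g$ vanishes outside $[-1,1]$, is affine on each $[y_{i-1},y_i]$, and takes nonzero values of alternating signs at the points $y_i$. In addition,
\begin{enumerate}[label=(\alph*)]
\item $\int_{y_{i-1}}^{y_i}\tilde gp_0\dd y=0$, and $(-1)^i\int_{y_{i-1}}^{y_i}y\tilde gp_0\dd y$ does not depend on $i$;
\item $|\tilde g|\le1$, $\max_i(y_i-y_{i-1})\le\eta^2$, and $|\tilde g|\le\eta^2$ on $B=[y_0,y_1]\cup[y_{K-1},y_K]$;
\item the set $Y=\{|\tilde g|\ge\frac12\}$ has measure at least $\frac12$.
\end{enumerate}
Start with an odd number $n$ of adjacent unit intervals. On them let $p_0=1$ and let $\tilde g$ alternate between $1$ and $-1$. On each side attach $l$ further intervals. The $j$-th of them, counted outwards, has length $\zeta\kappa^{j/4}$, and $|\tilde g|=\kappa^{-j/2}$ at its outer endpoint. The zero of $\tilde g$ divides it into an inner and an outer part with length ratio $\sqrt\kappa:1$. Put $p_0=1$ on the inner part and $p_0=\kappa$ on the outer part.

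Then $\tilde gp_0$ has integral zero on every interval. The absolute value of its first moment is $1/6$ on each unit interval. By scaling, on each attached interval it is $\zeta^2$ times a positive number which depends only on $\kappa$. Choose $\zeta>0$ such that this value is $1/6$ too. The first moment has the sign of the slope of $\tilde g$, so (a) holds. Now choose $l$ with $\kappa^{-(l-1)/2}\le\eta^2$, and map the union of all intervals affinely onto $[-1,1]$. This preserves (a), and (b) and (c) hold if $n$ is large enough.

\emph{Step 2: the two zigzags.}
Let $g$ be the zigzag with knots $y_0,\dots,y_K$ which agrees with $\tilde g$ at $y_1,\dots,y_{K-1}$. Then $g=\tilde g$ outside $B$, and $|g|\le\eta^2$ on $B$. Put $s_i=(-1)^{i+1}$. Since $K$ is odd, (a) gives
\begin{equation}\label{eq:rows}
\int_\R\tilde gp_0\dd y=0,\qquad
\int_{\{s_i(y-y_i)>0\}}y^a\,\tilde gp_0\dd y=0\qquad(0\le i\le K,\ a\in\{0,1\}).
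\end{equation}
Let $u$ be the zigzag with the values $0,\frac\eta3,-\eta,\eta,-\frac\eta3,0$ at six equidistant knots $z_0,\dots,z_5$. It is a multiple of a third-order difference of a hat function. Hence
\begin{equation}\label{eq:moments}
\int_\R z^au(z)\dd z=0\qquad(a\in\{0,1,2\}).
\end{equation}
The set $F=\{|u|\ge\eta/2\}$ has measure at least $\frac15$. Let $\rho$ and $T$ be as in Lemma~\ref{lem:zig}. We will modify $\rho\,p_0(y)$ slightly so that it becomes orthogonal to $T$.

For this we use the following fact. For every measurable $E\subseteq[-2,2]$ with measure $|E|\ge\frac15$ there are functions $\varphi_E^0,\varphi_E^1$ which vanish outside $E$ and satisfy
\[
|\varphi_E^b|\le C,\qquad\int_\R t^a\varphi_E^b(t)\dd t=\one_{\{a=b\}}\qquad(a,b\in\{0,1\}).
\]
One can take them affine on $E$, since the Gram matrix of $1,t$ in $L^2(E)$ has bounded entries and determinant at least $|E|^4/12$.

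\emph{Step 3: the conditions for the neurons of $g$.}
Define
\[
\sigma_1(y,z)=\rho(y,z)p_0(y)+6\bigl(\tilde g(y)-g(y)\bigr)p_0(y)\bigl[\varphi_F^0(z)+y\varphi_F^1(z)\bigr].
\]
For $|y|\le1$, \eqref{eq:moments} gives
\[
\int_{y-3}^{y+3}\sigma_1\dd z=6\tilde g(y)p_0(y),\qquad
\int_{y-3}^{y+3}z\sigma_1\dd z=6y\tilde g(y)p_0(y).
\]
For $|y|>1$ we have $\sigma_1=u(z)$. If $\phi$ is affine, then
\[
\int_{\Pi\cap\{y>1\}}\phi\sigma_1=\int_{-1}^1u(z)\int_1^{z+3}\phi(y,z)\dd y\dd z=0,
\]
because the inner integral is a polynomial in $z$ of degree at most two. The same holds on $\Pi\cap\{y<-1\}$. Together with \eqref{eq:rows}, this shows that $\sigma_1$ is orthogonal in $L^2(\Pi)$ to the functions of the first two types in \eqref{eq:T}.

\emph{Step 4: the conditions for the neurons of $u$.}
Put $z_6=\infty$ and $\Pi_j=\Pi\cap\{z_{j-1}<z<z_j\}$ for $1\le j\le6$. For nonnegative integers $a,b$ with $a+b\le1$ let $D_j^{ab}=\int_{\Pi_j}y^az^b\sigma_1$. We claim that $|D_j^{ab}|\le C\eta$. Indeed, $|\sigma_1-\tilde gp_0|\le C\eta$ on $\Pi$. Moreover, $\int_{\Pi_j}y^az^b\tilde gp_0=\int_{-1}^1P\tilde gp_0\dd y$ for a polynomial $P$ which depends only on $j,a,b$. By (a) we may subtract $P(y_i)$ from $P$ on $[y_{i-1},y_i]$. Then (b) bounds the last integral in absolute value by $C\eta^2$, and the claim follows.

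Let $E_0=(-2,-1)$, $E_j=(z_{j-1},z_j)$ for $1\le j\le5$, and $E_6=(1,2)$. Define
\[
\sigma_2(y,z)=\sum_{j=1}^6\ \sum_{a+b\le1}D_j^{ab}\,\varphi_Y^a(y)\bigl[\varphi_{E_0}^b(z)-\varphi_{E_j}^b(z)\bigr].
\]
This function vanishes outside $Y\times[-2,2]\subseteq\Pi$. For each $y$ its integrals against $1$ and $z$ vanish, so adding it to $\sigma_1$ preserves the conclusion of Step 3. Furthermore, $\int_{\Pi_j}y^az^b\sigma_2=-D_j^{ab}$. Hence $\sigma=\sigma_1+\sigma_2$ is orthogonal to all of $T$.

\emph{Step 5: the density.}
We have $\sigma=\rho p_0$ outside the disjoint sets $B\times F$ and $Y\times[-2,2]$. On the first set, $|\sigma-\rho p_0|\le C\eta^2$ and $|\rho|\ge\frac\eta2-\eta^2\ge\frac\eta4$. On the second set, $|\sigma-\rho p_0|\le C\eta$ and $|\rho|\ge\frac12-\eta\ge\frac14$. Define $p=\sigma/\rho$ on these two sets and $p=p_0$ elsewhere. Then $\rho p=\sigma$ and $|p-1|\le\eps/2+C\eta$. Choose $\eta$ with $C\eta<\eps/2$ and apply Lemma~\ref{lem:zig}.
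\end{proof}

\section{Failure of convergence for GFs with arbitrarily small initial risk}\label{sec:fail}

The proof of Theorem~\ref{thm:multi} combines Propositions~\ref{prop:ten} and \ref{prop:near} with three lemmas. Lemma~\ref{lem:block} smooths the density and makes the critical point a local minimum by lowering the density near its kinks. Finitely many moment conditions have to be restored afterwards; a similar correction is applied to a target function in \cite[Section 4.1]{HPWL}. Lemma~\ref{lem:slab} moves the resulting example into a thin slab. Lemma~\ref{lem:trap} traps GF trajectories by means of the invariants in Proposition~\ref{prop:JR}.

\subsection{From localized critical points to local minima}

\begin{definition}
A pair $(\vartheta,p)$ is a \emph{block} if $\vartheta$ is a localized critical point of $\cL_p$ and $p\in\cP_d$ is smooth and equal to $1$ near $\{0,1\}\times[0,1]^{d-1}$. A \emph{rescaling} of $\vartheta$ is obtained by replacing each $(w_i,b_i,v_i)$ by $(t_iw_i,t_ib_i,v_i/t_i)$ with some $t_i>0$. We call $\vartheta$ \emph{stable} for $p$ if $\cL_p(\theta)\ge\cL_p(\vartheta)$ for all $\theta$ in a neighborhood of $\vartheta$, with equality only for rescalings of $\vartheta$.
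\end{definition}

\begin{lemma}\label{lem:block}
Assume Setting~\ref{set:main}, let $p\in\cP_d$, and let $\vartheta$ be a localized critical point of $\cL_p$.
\begin{enumerate}
\item If $\sup|p-1|<\eps<1$, then there is a block $(\vartheta,\tilde p)$ with $\sup|\tilde p-1|<\eps$.
\item There is a block $(\vartheta,\tilde p)$ such that $\vartheta$ is stable for $\tilde p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=r^\vartheta$, $T=T^\vartheta$, $I_i=I_i^\vartheta$, and $\Omega=(0,1)^d\setminus\bigcup_iZ_i$. Define the continuous linear map $\Lambda\colon L^1(Q)\to T^*$ by $(\Lambda f)(\psi)=\int_Qr\psi f\dd x$. Then $\Lambda p=0$. Since $C_c^\infty(\Omega)$ is dense in $L^1(Q)$ and $T^*$ is finite-dimensional, $\Lambda$ maps some finite-dimensional subspace of $C_c^\infty(\Omega)$ bijectively onto $\Lambda(L^1(Q))$. Consequently, whenever $p_n\to p$ in $L^1(Q)$, there are $\chi_n\in C_c^\infty(\Omega)$ with
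\begin{equation}\label{eq:correct}
\sup|\chi_n|\to0\qquad\text{and}\qquad\Lambda(p_n+\chi_n)=0.
\end{equation}
By item (ii) of Lemma~\ref{lem:orth} with $\beta=1$, $\vartheta$ is critical for $p_n+\chi_n$ as soon as this function lies in $\cP_d$.

For item (i) choose smooth $p_n$ which equal $1$ near the two faces and satisfy $\sup|p_n-1|\le\sup|p-1|$. Then $\tilde p=p_n+\chi_n$ has the required properties for large $n$.

We turn to item (ii). By Lemma~\ref{lem:indep}, every $\psi\in T$ has a unique representation $\psi=a+\sum_i\one_{I_i}\phi_i$ with $a\in\R$ and affine $\phi_i$. So $\|\psi\|_T=|a|+\sum_i\sup_Q|\phi_i|$ is a norm on $T$, and it dominates the supremum norm. Put $\xi_i=|v_i|\ell_i^\vartheta$. Choose $c_0,C_0>0$ such that for all $\psi\in T$ and $s\ge0$,
\[
\int_Q\psi^2p\dd x\ge3c_0\|\psi\|_T^2,\qquad
\sum_i\operatorname{vol}\{x\in Q\colon|\xi_i(x)|\le s\}\le C_0s.
\]
Next fix $\eta\in(0,\min\{1,\inf p\})$ with $2\eta C_0(1+\sup_Q|r|)\le c_0$. The set $Q\cap\bigcup_iZ_i$ and the union of the two faces are disjoint compact null sets. Hence there are smooth $p_n\ge\eta$ which converge to $p$ in $L^1(Q)$, equal $\eta$ near the first set, and equal $1$ near the second. For large $n$, the function $\tilde p=p_n+\chi_n$ from \eqref{eq:correct} makes $(\vartheta,\tilde p)$ a block. It equals $\eta$ near $Q\cap\bigcup_iZ_i$ and satisfies
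\[
\int_Q\psi^2\tilde p\dd x\ge2c_0\|\psi\|_T^2\qquad(\psi\in T).
\]

Let $\theta$ be close to $\vartheta$, with outer parameters $v_i',c'$, and put $\xi_i'=|v_i'|\ell_i^\theta$. The numbers $v_i$ and $v_i'$ have the same sign $s_i$. Thus $\cN^\theta-\cN^\vartheta=\psi+R$ on $Q$, where
\[
\psi=c'-c+\sum_is_i\one_{I_i}(\xi_i'-\xi_i)\in T,\qquad
R=\sum_is_i\bigl[(\xi_i')_+-\one_{I_i}\xi_i'\bigr].
\]
Let $\Delta=\|\psi\|_T$. The $i$-th term of $R$ is nonzero only where exactly one of $\xi_i,\xi_i'$ is positive. At such points $|\xi_i|$ and $|\xi_i'|$ are at most $\Delta$. Therefore $|R|\le\Delta\sum_i\one_{\{|\xi_i|\le\Delta\}}$. If $\theta$ is close enough to $\vartheta$, then $\Delta\le1$ and $\tilde p=\eta$ wherever $R\ne0$. Using $\int_Qr\psi\tilde p\dd x=0$, we obtain
\begin{align*}
\cL_{\tilde p}(\theta)-\cL_{\tilde p}(\vartheta)
&=\int_Q\bigl[\psi^2+R^2+2(r+\psi)R\bigr]\tilde p\dd x\\
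&\ge2c_0\Delta^2-2\bigl(1+\sup\nolimits_Q|r|\bigr)\eta C_0\Delta^2\ \ge\ c_0\Delta^2.
\end{align*}
Finally, $\Delta=0$ means that $c'=c$ and $\xi_i'=\xi_i$ for all $i$. In this case $\theta$ is a rescaling of $\vartheta$.
\end{proof}

\subsection{Critical points and local minima in thin slabs}

\begin{lemma}\label{lem:slab}
Assume Setting~\ref{set:main}, let $(\vartheta,p)$ be a block, and let $0\le s<s+h\le1$. Let $P\in\cP_d$ satisfy $P(s+hx_1,x_2,\dots,x_d)=p(x)$ for all $x\in Q$. Then $\cL_P$ has a critical point of the same width with nonzero outer weights and risk $h^3\cL_p(\vartheta)>0$. If $\vartheta$ is stable for $p$, then this critical point is stable for $P$.
\end{lemma}

\begin{proof}
Let $X(x)=(s+hx_1,x_2,\dots,x_d)$. Let $\Phi$ be the affine bijection of the parameter space which replaces $\ell_i$ by $\ell_i\circ X^{-1}$, $v_i$ by $hv_i$, and $c$ by $s+hc$. Then $r^{\Phi(\theta)}\circ X=h\,r^\theta$ for all $\theta$. Since $\vartheta$ is localized, $r^{\Phi(\vartheta)}$ vanishes on $Q\setminus X(Q)$. For $\psi\in T^{\Phi(\vartheta)}$ we have $\psi\circ X\in T^\vartheta$, and hence
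\[
\int_Qr^{\Phi(\vartheta)}\psi P\dd x=h^2\int_Qr^\vartheta\,(\psi\circ X)\,p\dd x=0.
\]
So $\Phi(\vartheta)$ is critical. Discarding the integral over $Q\setminus X(Q)$ gives $\cL_P(\Phi(\theta))\ge h^3\cL_p(\theta)$ for all $\theta$, with equality at $\theta=\vartheta$. The risk is positive by Lemma~\ref{lem:indep}. Since $\Phi$ commutes with rescalings, the assertion on stability follows as well.
\end{proof}

\subsection{Trapping regions for GFs}

\begin{lemma}\label{lem:trap}
Assume Setting~\ref{set:main} and let $p\in\cP_d$. Let $\vartheta$ have width $H_0$ and nonzero outer weights, and assume that $\vartheta$ is stable for $p$. Let $H\ge H_0$ and $\delta>\cL_p(\vartheta)$. Then there is a nonempty open $U\subseteq\R^{dH+2H+1}$ such that every GF trajectory with $\Theta_0\in U$ is bounded and satisfies $\cL_p(\vartheta)\le\cL_p(\Theta_t)<\delta$ for all $t\ge0$.
\end{lemma}

\begin{proof}
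First let $H=H_0$. Let $B$ be a closed ball around $\vartheta$ inside the neighborhood from the definition of stability. Consider the continuous function
\[
E(\theta)=\cL_p(\theta)-\cL_p(\vartheta)+\sum_{i=1}^{H_0}\bigl(W_i(\theta)-W_i(\vartheta)\bigr)^2.
\]
Along the rescalings of $\vartheta$ we have $W_i=t_i^2(\|w_i\|^2+b_i^2)-t_i^{-2}v_i^2$, which is strictly increasing in $t_i$. Hence $E>0$ on $B\setminus\{\vartheta\}$. Let $U$ consist of the points $\theta$ in the interior of $B$ with $E(\theta)<\min_{\partial B}E$ and $\cL_p(\theta)<\delta$. By Proposition~\ref{prop:JR}, $E$ and $\cL_p$ are non-increasing along GF trajectories. So a trajectory which starts in $U$ never reaches $\partial B$, and the claim follows.

For $H>H_0$ let each additional neuron range over the open set on which $\max_Q\ell_i<0$. On this set the neuron does not contribute to the realization on $Q$, and its components in \eqref{eq:grad} vanish. The additional neurons therefore never move, and the other parameters follow a GF trajectory of width $H_0$.
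\end{proof}

\subsection{Densities with vanishing or rapidly decaying thresholds}\label{sub:final}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The localized critical points from Propositions~\ref{prop:ten} and \ref{prop:near} extend to every dimension $d\ge2$. To see this, let the density and all $\ell_i$ be independent of $x_3,\dots,x_d$. By Fubini's theorem, each additional component in \eqref{eq:grad} is half of a component with respect to some $b_i$, so it vanishes. Lemma~\ref{lem:block} therefore provides a block $(\vartheta_*,p_*)$ of width ten such that $\vartheta_*$ is stable for $p_*$. For every $\eps\in(0,1)$ it also provides a block $(\vartheta^\eps,p^\eps)$ with $\sup|p^\eps-1|<\eps$.

Given blocks $(\vartheta_n,p_n)$ and numbers $h_n\in(0,2^{-n}]$, $n\in\N$, define
\[
p(2^{-n}+h_nx_1,x_2,\dots,x_d)=p_n(x)\qquad(x\in Q,\ n\in\N),
\]
and put $p=1$ on the rest of $Q$. The slabs have disjoint interiors and accumulate only at $\{x_1=0\}$. Since each $p_n$ equals $1$ near the two faces, $p$ is well defined and smooth on $\{x_1>0\}$. In each of the choices below, the $p_n$ lie between two common positive constants, so $p\in\cP_d$. By Lemma~\ref{lem:slab}, for every $n$ the risk $\cL_p$ has a critical point with the width of $\vartheta_n$ and with risk $h_n^3\cL_{p_n}(\vartheta_n)>0$.

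For item (i) take $(\vartheta_n,p_n)=(\vartheta_*,p_*)$ and $h_n=2^{-n}$. The resulting critical points have width ten and are stable. Their risks $8^{-n}\cL_{p_*}(\vartheta_*)$ are positive and tend to zero. Lemma~\ref{lem:trap} and the monotonicity of the risk give the claim.

For item (ii) take $(\vartheta_n,p_n)=(\vartheta^\eps,p^\eps)$ and $h_n=2^{-n}$, and let $H_0$ be the width of $\vartheta^\eps$. Then $\sup|p-1|\le\eps$, and Lemma~\ref{lem:tau} gives $\tau_H(p)=0$ for all $H\ge H_0$.

For item (iii) take $(\vartheta_1,p_1)=(\vartheta_*,p_*)$ and $(\vartheta_n,p_n)=(\vartheta^{1/n},p^{1/n})$ for $n\ge2$. Then $p$ is also continuous at $\{x_1=0\}$. Choose integers $10=M_1<M_2<\dots$ such that $M_n$ is at least the width of $\vartheta_n$. Then choose $h_n$ so small that
\[
h_n^3\cL_{p_n}(\vartheta_n)\le\min\{\delta_H\colon M_n\le H<M_{n+1}\}.
\]
For $M_n\le H<M_{n+1}$, Lemma~\ref{lem:tau} yields $\tau_H(p)\le h_n^3\cL_{p_n}(\vartheta_n)\le\delta_H$.
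\end{proof}

\end{document}
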